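# An Elementary Proof of Safe Peeling for $\ell_0$-Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the "safe peeling" rule of Guyard, Monnoyer, Elvira and Herzet, which shrinks the box constraint at the nodes of a Branch-and-Bound (BnB) algorithm for $\ell_0$-regularized least-squares. Completing one square writes the objective as a constant plus nonnegative terms, and the rule follows by keeping one of these terms. The argument needs no convex relaxation, conjugate function or duality theorem, and it yields a slightly stronger statement.

## I. Introduction

We are concerned with the sparse regression problem

$$
p^\star=\min_{\mathbf x\in\mathbb R^n}\ \mathrm P(\mathbf x)\triangleq\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\|\mathbf x\|_0, \tag{1}
$$

specified by a vector $\mathbf y\in\mathbb R^m$, a matrix $\mathbf A\in\mathbb R^{m\times n}$ and a weight $\lambda>0$. Here $\|\mathbf x\|_0$ is the size of the support of $\mathbf x$.

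Although (1) is NP-hard [1], instances of moderate size can be solved exactly by BnB methods [2]–[4]. Several inexpensive tests speed up these methods by deciding whether an entry must be zero or non-zero [5]–[7]. *Safe peeling*, due to Guyard, Monnoyer, Elvira and Herzet [8], goes further and reduces the range of each entry. Its validity is the main result of that work [8, Prop. 1]. The proof given there, which is the only one we know of, perturbs the problem at a node, relaxes it to a convex problem and computes the Fenchel–Rockafellar dual of the relaxation.

In this paper, we prove the same result from two facts: a square is nonnegative, and a linear function on a segment is largest at an endpoint. Both are applied to the objective of (1) itself, at a single point. The argument also shows that the peeling threshold can be used without a margin, and that entries already forced to be non-zero can be peeled too.

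Section III sets up the peeling problem. Section IV states the results, and Section V compares the argument with earlier ones and credits the ideas it uses. The proofs are in the Appendix, whose parts A and B form the entire proof of the main result.

## II. Notations

We keep the symbols of [8]. The columns of $\mathbf A$ are $\mathbf a_1,\dots,\mathbf a_n$, and indices range over $\{1,\dots,n\}$. The box $[\mathbf l,\mathbf u]$ is the set of $\mathbf x$ with $l_i\le x_i\le u_i$ for all $i$. For a real number $t$, we write $[t]_+=\max(t,0)$, and $\|t\|_0$ equals $0$ if $t=0$ and $1$ otherwise.

## III. Principles of Safe Peeling

This section contains the definitions needed to state the rule. Its use inside a solver is described in [8].

### A. Nodes and boxes

A node $\nu=(\nu_0,\nu_1)$ of the BnB tree is a pair of disjoint index sets. The remaining indices form the set $\nu_\bullet$. The node stands for the region

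$$
\mathcal X^\nu\triangleq\{\mathbf x\in\mathbb R^n:\ x_i=0\ \ \forall i\in\nu_0,\quad x_i\ne0\ \ \forall i\in\nu_1\}. \tag{2}
$$

The solver also holds a real number $\bar p\ge p^\star$ and a box $[\mathbf l,\mathbf u]$ with finite bounds $l_i\le0\le u_i$. We let $\mathrm P^\nu(\mathbf x;\mathbf l,\mathbf u)$ equal $\mathrm P(\mathbf x)$ on $\mathcal X^\nu\cap[\mathbf l,\mathbf u]$ and $+\infty$ elsewhere.

### B. Safety

We call a box $[\mathbf l',\mathbf u']$ *safe* at $\nu$, relative to $[\mathbf l,\mathbf u]$, if it meets the two requirements of [8, Sec. IV]:

$$
\mathrm P^\nu(\mathbf x;\mathbf l,\mathbf u)>\bar p\quad\text{for all }\mathbf x\in[\mathbf l,\mathbf u]\setminus[\mathbf l',\mathbf u'], \tag{3a}
$$

$$
[\mathbf l',\mathbf u']\subseteq[\mathbf l,\mathbf u]. \tag{3b}
$$

Equivalently, a safe box is a sub-box of $[\mathbf l,\mathbf u]$ that contains

$$
\mathcal S^\nu(\mathbf l,\mathbf u)\triangleq\{\mathbf x\in\mathcal X^\nu\cap[\mathbf l,\mathbf u]:\ \mathrm P(\mathbf x)\le\bar p\}. \tag{4}
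$$

In particular, it retains every minimizer of (1) lying in $\mathcal X^\nu\cap[\mathbf l,\mathbf u]$.

## IV. Peeling by Completing the Square

Throughout, $\mathbf w\in\mathbb R^m$ is arbitrary and $v_i\triangleq\mathbf a_i^{\mathrm T}\mathbf w$. The rule of [8] is expressed through

$$
\mu_{\rho,i}(v)\triangleq[u_iv-\rho]_++[l_iv-\rho]_+, \tag{5}
$$

$$
\mathrm D\triangleq\tfrac12\|\mathbf y\|_2^2-\tfrac12\|\mathbf y-\mathbf w\|_2^2+\lambda|\nu_1|-\sum_{i\in\nu_1}\mu_{0,i}(v_i)-\sum_{i\in\nu_\bullet}\mu_{\lambda,i}(v_i), \tag{6}
$$

$$
\psi_j\triangleq\mu_{\lambda,j}(v_j)-u_j[v_j]_++\lambda. \tag{7}
$$

The last two quantities are written $\mathrm D^\nu(\mathbf w;\mathbf l,\mathbf u)$ and $\psi_j(\mathbf w;\mathbf l,\mathbf u)$ in [8].

### A. Splitting the objective

Put $\rho_i=0$ for $i\in\nu_1$ and $\rho_i=\lambda$ for $i\in\nu_\bullet$. For $i\notin\nu_0$, define the *slack*

$$
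s_i(t)\triangleq\mu_{\rho_i,i}(v_i)+\rho_i\|t\|_0-v_it. \tag{8}
$$

**Lemma 1.** *Every $\mathbf x\in\mathcal X^\nu\cap[\mathbf l,\mathbf u]$ satisfies*

$$
\mathrm P(\mathbf x)=\mathrm D+\tfrac12\|\mathbf y-\mathbf A\mathbf x-\mathbf w\|_2^2+\sum_{i\notin\nu_0}s_i(x_i), \tag{9}
$$

*and each $s_i(x_i)$ is nonnegative. Consequently,*

$$
\mathrm P(\mathbf x)\ge\mathrm D+s_j(x_j)\qquad\text{for all }j\notin\nu_0. \tag{10}
$$

The proof is in Appendix A. The lemma says that a value of $x_j$ can be discarded as soon as its slack exceeds $\bar p-\mathrm D$, whatever the other entries are.

### B. The peeling rule

Since $s_j$ is affine away from the origin, the discarded values can be read off directly. This gives the main result. For $j\in\nu_\bullet$ and $\alpha\ge0$, set

$$
u'_j=\alpha,\qquad u'_i=u_i\quad(i\ne j). \tag{11}
$$

**Proposition 1** (safe peeling, [8, Prop. 1]). *Let $\mathbf w\in\mathbb R^m$ and $j\in\nu_\bullet$. The box $[\mathbf l,\mathbf u']$ defined by (11) satisfies (3a)–(3b) in each of the following cases:*

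*i) $v_j\ge0$, $\ \mathrm D+\psi_j>\bar p\ $ and $\ \alpha=0$;*

*ii) $v_j<0$, $\ 0\le\alpha<u_j\ $ and*

$$
\alpha\ \ge\ \bar\alpha\triangleq\frac{\bar p-\mathrm D-\psi_j}{[-v_j]_+}. \tag{12}
$$

The proof is in Appendix B. The original statement requires $\alpha>\bar\alpha$, and its implementation takes $\alpha=\bar\alpha+10^{-16}$ [8, Sec. V-B]. By (12), this margin is unnecessary in exact arithmetic.

The threshold cannot be lowered in general. Take $m=n=1$, $\mathbf A=1$, $\mathbf y=0$, $\lambda=1$, $\nu_0=\nu_1=\emptyset$, the box $[0,3]$, $\mathbf w=-1$ and $\bar p=3/2$. Then $\mathrm D=-1/2$, $\psi_1=1$ and $\bar\alpha=1$. Since $\mathrm P(1)=\bar p$, no $\alpha<1$ is safe.

### C. Peeling all entries, and down the tree

The results of this subsection are by-products and are not needed for Proposition 1. For $j\notin\nu_0$, let

$$
\tau_j\triangleq\mathrm D+\mu_{\rho_j,j}(v_j)+\rho_j-\bar p. \tag{13}
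$$

Inequality (10) treats both ends of every interval at once, including those indexed by $\nu_1$.

**Proposition 2.** *Start from $[\mathbf l',\mathbf u']=[\mathbf l,\mathbf u]$. For each $j\notin\nu_0$, apply the first of the following updates whose condition holds, if any:*

*i) if $\tau_j>\max(l_jv_j,u_jv_j)$, set $l'_j=u'_j=0$;*

*ii) if $v_j<0$, set $u'_j=\min\big(u_j,[\tau_j/v_j]_+\big)$;*

*iii) if $v_j>0$, set $l'_j=\max\big(l_j,-[-\tau_j/v_j]_+\big)$.*

*The resulting box contains $\mathbf 0$ and is safe.*

The proof is in Appendix C. For $j\in\nu_\bullet$ and $v_j\ge0$, the condition in i) is the test $\mathrm D+\psi_j>\bar p$ of Proposition 1. That test therefore removes the negative values of $x_j$ as well as the positive ones. For the box $[-M,M]^n$, this agrees with the node-screening test of [6, Prop. 2].

Finally, the description (4) of safety recovers the combination rules of [8, Lem. 3 and 4].

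**Lemma 2.** *Let $[\mathbf l',\mathbf u']$ be safe at $\nu$ relative to $[\mathbf l,\mathbf u]$. Its intersection with another such box is safe. Moreover, if $\mathcal X^{\nu'}\subseteq\mathcal X^\nu$, any box that is safe at $\nu'$ relative to $[\mathbf l',\mathbf u']$ is safe at $\nu'$ relative to $[\mathbf l,\mathbf u]$.*

The proof is in Appendix D.

## V. Comparison with Earlier Work

### A. Existing arguments

The proof of Proposition 1 in [8, Sec. IV, App. A-B and App. B] has four stages.

1. It introduces the infimum of the node problem under the extra constraint $x_j>\alpha$.
2. It closes this constraint and replaces the $\ell_0$ term by a convex minorant.
3. It puts the result in composite form and invokes Fenchel–Rockafellar weak duality.
4. It computes the conjugates of the loss and of four kinds of scalar penalty. This takes two technical lemmas, one of which splits the line by sign and uses the convention $0/0=0$ for vanishing bounds.

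Later work computes the conjugate of the non-convex penalty directly [7, Prop. 1], [9, Prop. 5], and that approach could shorten stages 2 and 4. Those statements concern penalties whose convex part vanishes at the origin, so they do not cover the constraint $x_j>\alpha$. This route would still involve the perturbed problem, its dual, the conjugate formulas and a separate computation for entry $j$.

### B. Origin of the simplification

The present proof avoids these stages for three reasons.

- Condition (3a) concerns individual points, so no infimum is needed. Identity (9) depends on neither $j$ nor $\alpha$, and the strict inequality $x_j>\alpha$ is kept until the last line. This is why $\alpha=\bar\alpha$ is allowed.
- The function $\|t\|_0$ takes only two values, so it is easier to bound than its convex relaxation. There is no division by $l_i$ or $u_i$, and vanishing bounds need no special treatment.
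- Only an upper bound by $\mu_{\rho,i}$ is needed, and it is immediate from (5). We never have to show that $\mu_{\rho,i}$ is the exact value of a supremum.

### C. Related ideas

The rule and the quantities (5)–(7) are those of [8], and the principles behind our proof are classical. Identity (9) is an explicit, non-convex instance of the splitting of a duality gap into Fenchel–Young gaps; see [10], [11] for uses of such gaps in convex problems. Bounding one nonnegative term by the total gap is the idea behind reduced-cost fixing in integer programming and range reduction in global optimization [12]–[14]. Our contribution is to observe that, applied directly to (1), these principles prove the peeling rule by a few lines of algebra.

## VI. Conclusion

Safe peeling follows from one identity: at a node, the objective equals $\mathrm D$ plus a square plus one nonnegative slack for each entry not fixed to zero. Keeping a single slack proves the rule of [8] at full strength. It also covers the threshold itself, the lower bounds and the entries forced to be non-zero.

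## Appendix: Proofs

### A. Proof of Lemma 1

Expanding the squares gives

$$
\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2=\tfrac12\|\mathbf y\|_2^2-\tfrac12\|\mathbf y-\mathbf w\|_2^2+\tfrac12\|\mathbf y-\mathbf A\mathbf x-\mathbf w\|_2^2-\sum_iv_ix_i .
$$

Since $\mathbf x\in\mathcal X^\nu$, the indices in $\nu_0$ contribute nothing to the last sum, and

$$
\lambda\|\mathbf x\|_0=\lambda|\nu_1|+\sum_{i\notin\nu_0}\rho_i\|x_i\|_0 .
$$

Summing the two equalities, then adding and subtracting $\sum_{i\notin\nu_0}\mu_{\rho_i,i}(v_i)$, yields (9).

If $x_i=0$, then $s_i(x_i)=\mu_{\rho_i,i}(v_i)\ge0$. If $x_i\ne0$, then $l_i\le x_i\le u_i$ gives

$$
v_ix_i-\rho_i\ \le\ \max(u_iv_i-\rho_i,\ l_iv_i-\rho_i)\ \le\ \mu_{\rho_i,i}(v_i),
$$

so again $s_i(x_i)\ge0$. Dropping the square and all slacks but the $j$-th from (9) gives (10). $\blacksquare$

### B. Proof of Proposition 1

In both cases $0\le\alpha\le u_j$, so (3b) holds. Condition (3a) is automatic outside $\mathcal X^\nu$, so let $\mathbf x\in\mathcal X^\nu\cap[\mathbf l,\mathbf u]$ with $x_j>\alpha$. Then $x_j\ne0$ and $\rho_j=\lambda$, and by (7)–(8), inequality (10) reads

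$$
\mathrm P(\mathbf x)\ \ge\ \mathrm D+\psi_j+u_j[v_j]_+-v_jx_j .
$$

In case i), the right-hand side is $\mathrm D+\psi_j+v_j(u_j-x_j)\ge\mathrm D+\psi_j>\bar p$.

In case ii), it is $\mathrm D+\psi_j+|v_j|\,x_j>\mathrm D+\psi_j+|v_j|\,\bar\alpha=\bar p$. $\blacksquare$

### C. Proof of Proposition 2

By construction, $l_j\le l'_j\le0\le u'_j\le u_j$ for every $j$. It remains to show that $x_j\in[l'_j,u'_j]$ whenever $\mathbf x\in\mathcal S^\nu(\mathbf l,\mathbf u)$ and $x_j\ne0$. In this situation $j\notin\nu_0$, and (10) together with $\mathrm P(\mathbf x)\le\bar p$ gives

$$
\tau_j\le v_jx_j\le\max(l_jv_j,u_jv_j).
$$

Hence update i) was not applied to $j$. If $v_j<0$, then $x_j\le\tau_j/v_j\le[\tau_j/v_j]_+$. If $v_j>0$, then $x_j\ge\tau_j/v_j\ge-[-\tau_j/v_j]_+$. If $v_j=0$, the interval is unchanged. Since also $x_j\in[l_j,u_j]$, we obtain $x_j\in[l'_j,u'_j]$ in every case. $\blacksquare$

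### D. Proof of Lemma 2

The intersection of two sub-boxes of $[\mathbf l,\mathbf u]$ containing $\mathcal S^\nu(\mathbf l,\mathbf u)$ is again such a sub-box. For the second claim, the inclusions

$$
\mathcal S^{\nu'}(\mathbf l,\mathbf u)\subseteq\mathcal S^{\nu}(\mathbf l,\mathbf u)\subseteq[\mathbf l',\mathbf u']\subseteq[\mathbf l,\mathbf u]
$$

show that $\mathcal S^{\nu'}(\mathbf l',\mathbf u')=\mathcal S^{\nu'}(\mathbf l,\mathbf u)$. A sub-box of $[\mathbf l',\mathbf u']$ containing this set is also a sub-box of $[\mathbf l,\mathbf u]$ containing it. $\blacksquare$
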